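\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathop{\mathbf E}\nolimits}
\newcommand{\PR}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{On the Joint Entropy of Three-Wise-Independent\\ Non-Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much entropy do $n$ three-wise independent variables need if each of them is uniform on $q$ values? For $q=2$ and $n$ a power of $2$, Gavinsky and Pudl\'ak showed that the answer is $\log 2n$, attained by a linear code. For fixed $q\ge3$, the cap set theorem rules out linear constructions of entropy $(1+o(1))\log n$.

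We show that, nevertheless, Shannon entropy $\log n+O(\log q)$ suffices for every prime power $q$ and every $n$. Thus, for a fixed prime power $q$, the entropy version of Rao's bound for strength three is tight up to an additive constant. We also show that for $q\ge3$ this constant cannot be replaced by $o(1)$.
\end{abstract}

\section{Introduction}

Distributions with limited independence are useful because they can be sampled with little randomness. A natural measure of this randomness is the joint Shannon entropy, which is within two of the least expected number of fair coin tosses needed to produce a sample~\cite{KY}. Babai~\cite{Bab} asked how small it can be for pairwise independent variables. Gavinsky and Pudl\'ak~\cite{GP} proved that the entropy of $d$-wise independent unbiased bits is at least the logarithm of Rao's bound~\cite{Rao} on the size of an orthogonal array. They showed that this is exact for $d=2$ and $d=3$ and infinitely many $n$. For $d$ proportional to $n$, see~\cite{BP}.

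The result for $d=2$ has an easy counterpart over every finite field. The result for $d=3$ does not. Rao's bound suggests that $n$ three-wise independent variables, uniform on $q$ values, should have entropy about $\log(q(q-1)n)$. But an $\mathbb F_q$-linear construction amounts to a \emph{cap}, a set of $n$ points of a projective space with no three on a line. For $q\ge3$, the theorem of Ellenberg and Gijswijt~\cite{EG} forces its entropy to be at least $(1+c_q-o(1))\log n$ with $c_q>0$. For $q=3$ this barrier is above $1.08\log n$, and the caps of Tyrrell~\cite{Tyr} and Lu~\cite{Lu} give about $1.38\log n$ and $1.37\log n$. For general $q$, products of ovoids give $\frac32\log n+O(\log q)$. The constructions of~\cite{KLP,HS} work for all parameters, but match Rao's bound only up to a constant factor in the exponent.

We determine the least entropy up to an additive constant for every fixed prime power $q$. If $q\ge 3$ and $n$ is large in terms of $q$, then it lies between
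\[
\log(q(q-1)n)+\frac1{120q^2}\qquad\text{and}\qquad \log n+C\log q,
\]
where $C$ is an absolute constant. The upper bound, which holds for all $n$, is the main result. It shows that the cap set barrier is a limitation of linear constructions: for general distributions, the cost of passing from pairwise to three-wise independence stays bounded as $n$ grows. The lower bound, which holds for all integers $q\ge3$, shows that the exact answer of~\cite{GP} is special to bits. Our upper bound concerns entropy; we do not obtain a sample space of linear size.

The lower bound adds a count of triangles to the orthogonality argument of~\cite{GP}. For the upper bound, we start from fully independent variables and repeatedly replace most of the distribution by a simpler one. Each time, we mix in a small correction that keeps the three-dimensional marginals unchanged. Correcting by mixing appears in~\cite{AGM}. The idea of a chain of averages with summable errors, driven by an estimate for the Heisenberg group, comes from work on property~(T) by Lafforgue~\cite{Laf} and Oppenheim~\cite{Opp}. The use of a few generators of a large matrix ring follows Kassabov~\cite{Kas}. Those papers estimate linear operators, whereas we need trilinear estimates, which we prove from scratch.

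\section{Preliminaries}

We denote Shannon entropy by $H[X]$ and use binary logarithms. Constants in $O(\cdot)$ are absolute. A mixture $\sum_kw_k\rho_k$ has entropy at most
\begin{equation}\label{e:mix}
H[w]+\sum_kw_k\log|\operatorname{supp}\rho_k|.
\end{equation}

For a prime power $q$, let $F=\mathbb F_q$ and let $\chi$ be a nontrivial additive character of $F$. Vector spaces are finite and, unless stated otherwise, over $F$. The dual of $V$ is $V^*$. The \emph{moments} of a random string $X\in F^J$ are the numbers $\E\chi(\sum_i\gamma_iX_{j_i})$ with distinct $j_i$ and nonzero $\gamma_i$. We denote those of order three by $T_\gamma(j_1,j_2,j_3)$. We write $\mu\equiv\nu$ if $\mu$ and $\nu$ have the same marginals on all sets of at most three coordinates, that is, the same moments of order at most three.

The space spanned by the functions of at most three coordinates has dimension at most $(q|J|)^3$. So Carath\'eodory's theorem gives the following well-known fact (see~\cite{KM}).

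\begin{lemma}\label{l:car}
For every distribution $\mu$ on $F^J$ there is a distribution $\nu\equiv\mu$ supported on at most $(q|J|)^3$ strings.
\end{lemma}

We also need a standard fact from linear algebra.

\begin{lemma}\label{l:witt}
Let $K$ be a field. The action $(Y,Z)\mapsto(gY,Zg^{-1})$ of $\GL_N(K)$ is transitive on the pairs $Y\in K^{N\times r}$, $Z\in K^{r\times N}$ of matrices of rank $r$ with a given product $ZY=\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $Y=\binom I0$ and $Z=(\Gamma\ \ Z')$. The stabilizer of $Y$ replaces $Z'$ by $\Gamma B+Z'C$ with $B$ arbitrary and $C$ invertible. Modulo the image of $\Gamma$, the matrix $Z'$ is a surjection, and any two surjections differ by such a $C$.
\end{proof}

\section{Lower bound}

\begin{theorem}\label{t:low}
Let $X=(X_1,\dots,X_n)$ be three-wise independent variables, each uniform on $q\ge3$ values. If $n$ is sufficiently large in terms of $q$, then
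\[
H[X]\ge\log(q(q-1)n)+\frac1{120q^2}.
\]
\end{theorem}

\begin{proof}
Put $p_x=\PR[X=x]$, $D=(q-1)n$ and $k(x,y)=\sum_j(q\one[x_j=y_j]-1)$. Then $k(x,y)\ge-n$ and $k(x,x)=D$. Pairwise independence gives $\E k(x,X)k(X,y)=k(x,y)$. Hence the matrix $P_{xy}=\sqrt{p_xp_y}\,k(x,y)$, indexed by the support of $X$, is an orthogonal projection of rank $D$. Three-wise independence gives $\E k(x,X)^3=(q-2)D$, and so
\begin{equation}\label{e:cubic}
\sum_yp_y\,k(x,y)^2\Bigl(1+\frac{k(x,y)}n\Bigr)=D\Bigl(1+\frac{q-2}n\Bigr).
\end{equation}
All terms are nonnegative, and the term $y=x$ is $qD^2p_x$. In particular, $P_{xx}=Dp_x\le1/3+o(1)$.

Let $P_0$ be $P$ with its diagonal replaced by zeros. Using $P^2=P$, we get
\[
\tr P_0^3=\sum_xP_{xx}(1-P_{xx})(1-2P_{xx})\ge(2/9-o(1))D.
\]
Write $P_0=R-N$, where $N_{xy}=-P_{xy}$ if $k(x,y)\le-n/2$, and $N_{xy}=0$ otherwise. The Frobenius norms $\|P_0\|_2$ and $\|N\|_2$ are at most $\sqrt D$, and the operator norm of $P_0$ is at most $1$. The matrix $N$ is symmetric with nonnegative entries, and
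\[
\sum_yN_{xy}\sqrt{p_y}\le\sqrt{p_x}\cdot\frac2n\sum_yp_yk(x,y)^2=2(q-1)\sqrt{p_x}.
\]
So its operator norm is at most $2(q-1)$. Since $\tr N^3\ge0$,
\[
\tr P_0^3=\tr(RP_0^2)-\tr(NRP_0)+\tr(N^2R)-\tr N^3\le2q\sqrt D\,\|R\|_2 .
\]
Thus $\|R\|_2^2\ge(1/(81q^2)-o(1))D$. On the other hand, $1+k(x,y)/n\ge1/2$ wherever $R_{xy}\ne0$. Averaging~\eqref{e:cubic} over $x$ therefore gives
\[
\|R\|_2^2\le2D\Bigl(1+o(1)-qD\sum_xp_x^2\Bigr).
\]
It follows that $qD\sum_xp_x^2\le1-1/(162q^2)+o(1)$. Finally, $H[X]\ge-\log\sum_xp_x^2$ and $(\log e)/162>1/120$.
\end{proof}

\section{Upper bound}

\begin{theorem}\label{t:up}
There is an absolute constant $C$ such that, for every prime power $q$ and every $n$, there are three-wise independent variables $X=(X_1,\dots,X_n)$, each uniform on $\mathbb F_q$, with
\[
H[X]\le\log n+C\log q.
\]
\end{theorem}

Applying a function to each variable, we get the same bound for any marginals whose probabilities are multiples of $1/q$, for example for bits of bias $1/3$.

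We will describe distributions by random affine subspaces, or \emph{flats}, of a space $V$. The flat $V$ itself describes $|V|$ fully independent variables. We simplify it in many steps, ending with a random flat of size $q^{O(1)}$ that takes only $|V|q^{O(1)}$ values. Each step works inside small pieces of $V$, so its correction also has entropy not much above $\log|V|$. We first explain how to make one step.

\subsection{Correcting small errors}

Call a random function $f:J\to\mathbb C$ \emph{orthogonal} if $|f|\le1$ and $\E f(j)\overline{f(j')}=0$ for $j\ne j'$. For a function $T$ on triples of distinct elements of $J$, let $\|T\|$ be the infimum of $\sum_l|w_l|$ over all representations
\[
T(j_1,j_2,j_3)=\sum_lw_l\,\E\bigl[f_{l1}(j_1)f_{l2}(j_2)f_{l3}(j_3)\bigr]
\]
with orthogonal, possibly dependent, functions $f_{li}$. A distribution on $F^J$ is \emph{$\varepsilon$-good} if its moments of orders one and two vanish and $\|T_\gamma\|\le\varepsilon$ for all $\gamma$. The first condition alone makes it $1$-good, since we can take $f_i(j)=\chi(\gamma_iX_j)$.

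\begin{lemma}\label{l:corr}
Let $\mu$ and $\nu$ be $\varepsilon$-good, $\varepsilon>0$, and let $\varepsilon'=\min\{1,54q^6\varepsilon\}$. Then $\mu\equiv(1-\varepsilon')\nu+\varepsilon'\rho$ for a distribution $\rho$ supported on at most $(q|J|)^3$ strings.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:car} we may ignore the support. If $\varepsilon'=1$, take $\rho=\mu$. Otherwise we need a distribution whose moments of orders one and two vanish, and whose moments of order three are $S_\gamma=(T^\mu_\gamma-(1-\varepsilon')T^\nu_\gamma)/\varepsilon'$.

The norm of $18q^3(q-1)^3S_\gamma$ is less than $1$. Orthogonality is preserved by mixtures and by multiplication by scalars of modulus at most $1$. So for each $\gamma$ there are orthogonal $f_1,f_2,f_3$ with
\[
18q^3(q-1)^3S_\gamma(j_1,j_2,j_3)=\E[f_1(j_1)f_2(j_2)f_3(j_3)].
\]
Choose $\gamma\in(F\setminus\{0\})^3$ uniformly and sample these functions. Independently, choose uniform unit complex numbers $\zeta_1,\zeta_2,\zeta_3$ with product $1$. For $\beta\ne0$ put
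\[
G(j,\beta)=\frac1{6q}\sum_{i=1}^3\Bigl(\zeta_if_i(j)\one[\beta=\gamma_i]+\overline{\zeta_if_i(j)}\one[\beta=-\gamma_i]\Bigr).
\]
Given $G$, let the $X_j$ be independent with
\[
\PR[X_j=x]=\frac1q\Bigl(1+\sum_{\beta\ne0}G(j,\beta)\chi(-\beta x)\Bigr).
\]
These are probabilities, because $G(j,-\beta)=\overline{G(j,\beta)}$ and $|G|\le1/q$. The moments of $X$ are $\E\prod_iG(j_i,\beta_i)$.

Among the monomials of degree one, two or three in the $\zeta_i$ and $\bar\zeta_i$, only $\zeta_i\bar\zeta_i$, $\zeta_1\zeta_2\zeta_3$ and $\overline{\zeta_1\zeta_2\zeta_3}$ have nonzero mean. So the first moments vanish, and the second vanish by orthogonality. A third moment has twelve surviving terms. Now $S$ is invariant under simultaneous permutations of the $j_i$ and $\gamma_i$, and $S_{-\gamma}=\overline{S_\gamma}$. Hence each term equals $(6q)^{-3}\cdot18q^3S_\beta=S_\beta/12$.
\end{proof}

\subsection{Distributions defined by flats}

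For a flat $\Phi=\alpha+W$ in $V$, let $\cD(\Phi)$ be the distribution of the string
\[
X_j=j(\alpha)+R(j|_W),\qquad j\in V^*,
\]
where $R:W^*\to F$ is a uniformly random function. It does not depend on the choice of $\alpha\in\Phi$. By Lemma~\ref{l:car} applied to $R$, it is equivalent to a distribution on at most $(q|W|)^3$ strings. For a random flat, $\cD(\Phi)$ denotes the mixture, and we call $\Phi$ $\varepsilon$-good if $\cD(\Phi)$ is.

A moment of $\cD(\Phi)$ of order at most three vanishes unless $\sum_i\gamma_i=0$. In that case it equals
\begin{equation}\label{e:mom}
\E\bigl[\chi(d(\alpha))\,\one[\text{all the $j_i$ agree on }W]\bigr],\qquad d=\sum_i\gamma_ij_i .
\end{equation}
For order two this is $\E\chi(d(x))$, where $x$ is a uniform point of $\Phi$. So if $x$ is uniform in $V$, then $\Phi$ is $1$-good.

From now on, $K$ is a finite extension of $F$, $Q=|K|$, and $M\ge Q$ is a size parameter. \emph{Good} means $O(1/Q)$-good, and \emph{close} means at total variation distance $O(1/Q)$. For random flats in $V$, we write $\Phi\Rightarrow\Phi'$ if
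\[
\cD(\Phi)\equiv(1-\varepsilon)\cD(\Phi')+\varepsilon\rho,\qquad
\varepsilon=O(q^6/Q),\qquad|\operatorname{supp}\rho|\le|V|M^{O(1)},
\]
for some $\varepsilon\in[0,1]$ and some distribution $\rho$. A bounded number of such steps can be composed.

For a random linear space $\cX\subseteq\End(V)$, let $[\cX]$ be the random flat $\alpha+\cX\alpha$, where $\alpha$ is uniform in $V\setminus\{0\}$ and independent of $\cX$.

Let $\cH$ be an associative algebra with $\cH^3=0$. We call a random subspace $\cY\subseteq\cH$ good if the flat $h+\cY(1+h)$ in $\cH$ is good, where $h\in\cH$ is uniform and independent of $\cY$. This flat is always $1$-good, since $h\mapsto h+x(1+h)$ is a bijection for each $x$. Consequently, a random subspace whose law is close to that of a good one is also good.

\begin{lemma}\label{l:exch}
\begin{enumerate}
\item[(a)] Let $\cY,\cY'$ be good in $\cH$, where $|\cH|\le M^{O(1)}$. Let $\pi:\cH\to\End(V)$ be a random algebra homomorphism, independent of them, that takes at most $M^{O(1)}$ values. Then $[\pi\cY]\Rightarrow[\pi\cY']$.
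\item[(b)] Let $\Phi$ take at most $|V|M^{O(1)}$ values, each of size at most $M^{O(1)}$. If the law of $\Phi'$ is pointwise at most $1+O(1/Q)$ times that of $\Phi$, then $\Phi\Rightarrow\Phi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta$ be uniform in $V\setminus\{0\}$, and put $\iota(h)=\pi(h)\theta$. Send a string $R\in F^{\cH^*}$ to the string $X_j=j(\theta)+R(j\circ\iota)$, $j\in V^*$. This map preserves $\equiv$, and it takes $\cD(\Phi)$ to $\cD(\theta+\iota\Phi)$. For $\Phi=h+\cY(1+h)$ we have
\[
\theta+\iota\Phi=\alpha+\pi(\cY)\alpha,\qquad\alpha=(1+\pi(h))\theta .
\]
As $1+\pi(h)$ is invertible, $\alpha$ is uniform in $V\setminus\{0\}$ and independent of $(\pi,\cY)$. Apply Lemma~\ref{l:corr} with $J=\cH^*$, then apply this map and average over $(\theta,\pi)$.

(b) The law of $\Phi$ is a mixture of the law of $\Phi'$ and, with weight $O(1/Q)$, another law on the values of $\Phi$. Each of these values needs only $M^{O(1)}$ strings.
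\end{proof}

\subsection{Good subspaces}

We use two kinds of algebras. The first has zero product, so the relevant flat is simply $h+\cY$.

For a random vector $x$ in a space $\cH$, put $\hat x(j)=\E\chi(j(x))$. We write $x\approx x'$ if
\[
\hat x-\hat x'=\sum_lw_l\chi(P_l),\qquad\sum_l|w_l|=O(1/Q),
\]
where the $P_l$ are polynomials of degree at most two on $\cH^*$. In this notation, a random or fixed subspace stands for its uniformly random point. Close vectors satisfy $x\approx x'$. The relation is preserved by linear maps, by mixtures, and by adding an independent vector to both sides. It can be chained a bounded number of times.

\begin{lemma}\label{l:ab}
\begin{enumerate}
\item[(a)] If $x,x'$ are independent and uniform in $K$-spaces $U,U'$, then $x\otimes x'\approx U\otimes_KU'$.
\item[(b)] If $\cY\approx\cH$, then the flat $h+\cY$, with $h$ uniform and independent, is good.
\end{enumerate}
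\end{lemma}

\begin{proof}
(a) Let $U_1\subset U_2\subset\dots\subset U$ be a uniformly random complete flag of $K$-subspaces. Then $x\otimes x'$ is close to a uniform point of $U_1\otimes U'$. A functional $j$ on $U\otimes_KU'$ is the trace of a $K$-bilinear form. Fix $U_{i+1}$ and consider the rank of this form on $U_{i+1}\times U'$. The probability that $j$ vanishes on $U_i\otimes U'$, minus the indicator that it vanishes on $U_{i+1}\otimes U'$, equals
\[
\frac{Q-1}{Q^{i+1}-1}\bigl(\one[\text{rank}\le1]-\one[\text{rank}=0]\bigr).
\]
Both conditions are systems of equations of degree at most two in $j$ over $F$; the first is given by the $2\times2$ minors. The indicator of such a system is the average of $\chi(P)$ over the span of its equations. So the total weight is at most $\sum_{i\ge1}2Q^{-i}=O(1/Q)$.

(b) Let $\sum_i\gamma_i=0$ and $\Delta=j_2-j_1\ne0$. By~\eqref{e:mom}, $T_\gamma=\one[d=0]\PR[\Delta|_\cY=0]$. This is a combination of functions $\one[d=0]\chi(P(\Delta))$ with total weight $O(1/Q)$. If $d=0$, then $j_3=j_1+t\Delta$ with $t=-\gamma_2/\gamma_3\notin\{0,1\}$. For a quadratic form $P$ we then have
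\[
P(\Delta)=\frac{P(j_1)}t+\frac{P(j_2)}{1-t}+\frac{P(j_3)}{t(t-1)},
\]
and for a linear form $P(\Delta)=P(j_2)-P(j_1)$. So in all cases $P(\Delta)=\sum_iP_i(j_i)$ for suitable $P_i$. Hence
\[
\one[d=0]\chi(P(\Delta))=\E_h\prod_i\chi\bigl(\gamma_ij_i(h)+P_i(j_i)\bigr),
\]
which has norm at most $1$.
\end{proof}

The second kind is the Heisenberg algebra. Let $m=20$, and let $\cH_K$ consist of the triples $(u,s,t)$, where $u\in K^m$ is a column, $s\in K^m$ is a row and $t\in K$. The product is
\[
(u,s,t)(u',s',t')=(0,0,su').
\]
Put $\cQ_K=\{(u,s):su=0\}$.

\begin{lemma}\label{l:heis}
Let $L\supseteq K$ be a finite field.
\begin{enumerate}
\item[(a)] If $(u,s)$ is close to uniform on $\cQ_L$ and $\sigma\in\{0,1\}$, then the line $L(u,s,\sigma)$ is good in $\cH_L$.
\item[(b)] If $(u,s)$ is close to uniform on $\cQ_K$, then $L(u,s,0)+L(0,0,1)$ is good in $\cH_L$.
\end{enumerate}
\end{lemma}

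\begin{proof}
We may assume that $(u,s)$ is exactly uniform. In (a) we may also assume that $L=K$, since $|L|\ge Q$. Write $\psi=\chi\circ\Tr_{K/F}$. For every function $f$,
\begin{equation}\label{e:quad}
\E_{\cQ_K}f=Z^{-1}\sum_{\tau\in K}\E_{u,s\in K^m}\bigl[\psi(\tau su)f(u,s)\bigr],\qquad Z=1+(Q-1)Q^{-m}.
\end{equation}

(a) For $h=(v,w,t)$, the flat is $h+K\ell$, where $\ell=(u,s,\sigma+sv)$. Identify functionals with vectors by the trace of the dot product, and write $j_i=(a_i,b_i,c_i)$. Let $\sum_i\gamma_i=0$, $d=(d_a,d_b,d_c)$ and $\Delta=j_2-j_1=(\Delta_a,\Delta_b,\Delta_c)$. The $j_i$ agree on $K\ell$ if and only if $d\cdot\ell=\Delta\cdot\ell=0$.

In~\eqref{e:mom}, substitute $\one[\Delta\cdot\ell=0]=\E_{\kappa\in K}\psi(\kappa\Delta\cdot\ell)$. Averaging over $w$ and $t$ forces $d_b=0$ and $d_c=0$, so that $d\cdot\ell=d_a\cdot u$. Averaging over $v$ then forces $d_a=-\kappa\Delta_cs$, which implies $d_a\cdot u=0$. Thus
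\[
T_\gamma=\one[d_b=0,\,d_c=0]\;\E_{\kappa,u,s}\Bigl[\one[d_a=-\kappa\Delta_cs]\,\psi\bigl(\kappa(\Delta_a\cdot u+\Delta_b\cdot s+\sigma\Delta_c)\bigr)\Bigr].
\]
The value $\kappa=0$ contributes $Q^{-1}\one[d=0]$, of norm at most $1/Q$. For a fixed $\kappa\ne0$, rescale $(u,s)$ by $\kappa$, apply~\eqref{e:quad} and average over $u$. The result is $Z^{-1}\sum_{\lambda,\tau\in K}\psi(\kappa\sigma\lambda)S_{\lambda\tau}$, where
\[
S_{\lambda\tau}=Q^{-m}\one[d_b=0,\,d_c=0,\,\Delta_c=\lambda]\sum_{s\in K^m}\one[d_a=-\lambda s,\ \Delta_a=-\tau s]\,\psi(\Delta_b\cdot s).
\]
We have $S_{00}=0$, because $\Delta\ne0$. It suffices to prove that $\|S_{\lambda\tau}\|\le Q^{-m/2}$ for the other pairs.

For such a pair at most one $s$ contributes. It exists exactly when $\tau d_a=\lambda\Delta_a$. This condition reads $\sum_i\delta_ia_i=0$, where $\delta\in K^3$ is nonzero and $\sum_i\delta_i=0$. At most one $\delta_i$ vanishes, so we can relabel the three indices to have $\delta_2,\delta_3\ne0$. Subject to $\sum_i\delta_ia_i=0$, all differences $a_i-a_{i'}$ are fixed multiples of $a_1-a_2$, and hence $s$ is a fixed nonzero multiple of it. The same applies to $\Delta_b$ and $b_1-b_2$, subject to $\sum_i\gamma_ib_i=0$. So on the support of $S_{\lambda\tau}$,
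\[
\Delta_b\cdot s=\omega\,(a_1-a_2)\cdot(b_1-b_2),\qquad\omega\ne0 .
\]
We eliminate the term $a_2\cdot b_1$ by means of
\[
a_3\cdot b_3=(\delta_1a_1+\delta_2a_2)\cdot(\gamma_1b_1+\gamma_2b_2)/(\delta_3\gamma_3),
\]
and obtain
\[
\Delta_b\cdot s=\sum_i\omega_i\,a_i\cdot b_i+\omega'a_1\cdot b_2 .
\]
If $\delta_1=0$, then $\omega'=-\omega\ne0$.

If $\omega'\ne0$, choose a unimodular function $\varphi$ on $K^m$ with $\varphi(a+b)=\varphi(a)\varphi(b)\psi(\omega'a\cdot b)$. In odd characteristic, take $\varphi(a)=\psi(\omega'a\cdot a/2)$. In characteristic two, $\psi(\omega'a\cdot b)=(-1)^{a^TGb}$ in binary coordinates, for a symmetric $0$--$1$ matrix $G$, and we take $\varphi(a)=\mathrm i^{a^TGa}$. All nontrivial autocorrelations of $\varphi$ vanish, so all its Fourier coefficients have modulus $Q^{-m/2}$. Hence
\[
\psi(\omega'a_1\cdot b_2)=Q^{m/2}\,\overline{\varphi(a_1)\varphi(b_2)}\;\E_{\xi\in K^m}\bigl[\eta_\xi\,\psi(\xi\cdot a_1)\psi(\xi\cdot b_2)\bigr],\qquad|\eta_\xi|=1.
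\]
Express the four constraints $\sum_i\delta_ia_i=0$, $d_b=0$, $d_c=0$ and $\Delta_c=\lambda$ as averages over independent characters. Then $S_{\lambda\tau}$ equals $Q^{-m}$ or $Q^{-m/2}$ times $\E[f_1(j_1)f_2(j_2)f_3(j_3)]$. Each $f_i$ is the product of a fixed unimodular function, a random unit scalar and a random character.

This character is uniformly distributed. Indeed, its $b$- and $c$-parts are randomized by the constraints $d_b=0$ and $d_c=0$. Its $a$-part is randomized by the first constraint if $\delta_i\ne0$, and by $\xi$ otherwise. Thus each $f_i$ is orthogonal, as required.

(b) This subspace contains $\cH_L^2$, so it is unchanged by multiplication by $1+h$. By~\eqref{e:quad}, the Fourier transform of $(u,s)$ at $(a,b)\ne0$ is
\[
Z^{-1}Q^{-m}\sum_{\tau\ne0}\psi(-a\cdot b/\tau),
\]
and at $0$ there is an additional term $Z^{-1}$. Hence $(u,s)\approx K^{2m}$. Multiplying by a uniform $\kappa\in L$ and using Lemma~\ref{l:ab}(a), we get $\kappa(u,s)\approx L\otimes_KK^{2m}=L^{2m}$. Now Lemma~\ref{l:ab}(b) applies.
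\end{proof}

\subsection{Reducing the parameters}

Let $V=V_0^{2m}$, and let the field $K$ be a subalgebra of $\End(V_0)$ containing the identity. A column $y\in K^{2m}$ is then a map $V_0\to V$, and a row $z\in K^{2m}$ is a map $V\to V_0$. For subspaces $B,C\subseteq\End(V_0)$, let $BC$ be the span of the products. Call a subspace $A$ \emph{$K$-closed} if $1\in A$ and $KAK=A$. For such $A$ define the random flat
\[
\Psi(K,A)=[yAz],
\]
where $(y,z)$ is uniform among the pairs of nonzero vectors with $zy=0$. We first reach $\Psi(K,A)$ for the largest possible $A$, and then show how to decrease $A$ and $K$.

\begin{lemma}\label{l:top}
$V\Rightarrow\Psi(K,\End(V_0))$, with $M=|\End(V_0)|$.
\end{lemma}

\begin{proof}
Let $W=yV_0$ with probability $Q/(Q+1)$, and $W=0$ otherwise. Let $\Phi=\alpha+W$ with $\alpha$ uniform in $V$. Since $V=K^{2m}\otimes_KV_0$, Lemma~\ref{l:ab} shows that $\Phi$ is good. As $|V|\le M^{2m}$, Lemma~\ref{l:corr} gives $V\Rightarrow\Phi$.

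The flat $\Psi(K,\End(V_0))$ is $\alpha+yV_0$ if $z\alpha\ne0$, and $\{\alpha\}$ otherwise. For each $\alpha\ne0$, the second case has probability at most $1/Q$. So its law is at most $(1+1/Q)|V|/(|V|-1)$ times that of $\Phi$, and Lemma~\ref{l:exch}(b) applies.
\end{proof}

\begin{lemma}\label{l:step}
\begin{enumerate}
\item[(a)] If $B$ and $C$ are $K$-closed, then $\Psi(K,BC)\Rightarrow\Psi(K,B+C)$, with $M=|BC|$.
\item[(b)] If $K\subseteq L\subseteq\End(V_0)$ are fields, $[L:K]\le10$ and $A$ is $L$-closed, then $\Psi(L,A)\Rightarrow\Psi(K,A)$, with $M=|A|$.
\end{enumerate}
In both parts $Q=|K|$.
\end{lemma}

\begin{proof}
In (a) put $L=K$, and in (b) put $B=L$ and $C=A$. In both cases we start from $\Psi(L,BC)$, and the first three steps are common.

\medskip\noindent\emph{Step 1: choosing a frame.}
Let $r=[L:K]$ and fix a basis of $L$ over $K$. A vector over $L$ then has $r$ components, which are vectors over $K$. Call it \emph{generic} if they are linearly independent. Choose, uniformly and independently, a pair $(y_0,z_0)\in\cQ_L$ of generic vectors, a pair $(u_0,s_0)\in\cQ_K$ of nonzero vectors, and $g\in\GL_{2m}(K)$. Split $g=(G_1\ G_2)$ and $g^{-1}=\binom{G_1'}{G_2'}$ into halves, and put
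\[
y=G_1y_0,\qquad z=z_0G_1',\qquad u=G_2u_0,\qquad s=s_0G_2'.
\]
We call $(y,z,u,s)$ the \emph{frame}. It satisfies $zy=zu=sy=su=0$.

Let $\Gamma$ be the $r\times r$ matrix of products of the components of $z$ with those of $y$. By Lemma~\ref{l:witt}, given $\Gamma$, the frame is uniform among the tuples that have these products and whose $r+1$ columns and $r+1$ rows over $K$ are linearly independent. Its law is therefore unchanged if we replace $y$ and $z$ by
\[
\tilde y=y+u\lambda,\qquad\tilde z=z+\lambda's,\qquad\lambda,\lambda'\in K\text{ uniform and independent}.
\]
If $L=K$, it is also unchanged if we replace $(y,u)$ and $(z,s)$ by random bases of the planes they span.

The condition $zy=0$ allows $Q^{r^2-r}$ values of $\Gamma$. In dimension $m'\in\{m,2m\}$, fix $\Gamma$ and a generic $y$. There are $Q^{r(m'-r)}$ choices of $z$, and a $1-O(1/Q)$ fraction of them are generic, since $m'\ge2r$. So each $\Gamma$ arises from $(1-O(1/Q))Q^{2rm'-r^2}$ generic pairs. The total number of pairs with $zy=0$ is $(1+O(1/Q))Q^{2rm'-r}$. It follows that $(y_0,z_0)$ is close to uniform on $\cQ_L$. It also follows that the law of $(y,z)$ is pointwise at most $1+O(1/Q)$ times the law used in $\Psi(L,BC)$. By Lemma~\ref{l:exch}(b),
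\[
\Psi(L,BC)\Rightarrow[yBCz].
\]

\medskip\noindent\emph{Step 2: passing to a line.}
For a $K$-closed space $A'$, put
\[
\cT(A')=yA'z+uA'z+yA's+uA's.
\]
All products in this space are zero. It is a homomorphic image of the fixed space of $2\times2$ matrices over $A'$ with zero product, and the homomorphism depends only on the frame. We identify the two spaces. By Lemmas~\ref{l:ab}(b) and~\ref{l:exch}(a), we can exchange any two random subspaces that are $\approx\cT(A')$.

Choose $b\in B$ and $c\in C$ uniformly, and define
\[
\cX_\sigma=\{u\kappa cz+yb\kappa s+\sigma\,yb\kappa cz:\kappa\in K\},\qquad\sigma\in\{0,1\}.
\]
Let $\tilde\cX_1$ be $\cX_1$ with $\tilde y,\tilde z$ in place of $y,z$. Its uniform point is the image of the tensor $(1,b)\kappa\otimes(1,c)$ in $(K\oplus B)\otimes_K(K\oplus C)$ under the linear map
\[
(\beta,b)\otimes(\beta',c)\mapsto u\beta c\tilde z+\tilde yb\beta's+\tilde ybc\tilde z .
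\]
That tensor is close to the tensor product of two independent uniform vectors, so Lemma~\ref{l:ab}(a) applies to it. The same lemma gives $\tilde yU\approx yU+uU$ for a left $K$-space $U$, and $U\tilde z\approx Uz+Us$ for a right $K$-space $U$. Since $B,C\subseteq BC$,
\[
\tilde\cX_1\approx uC\tilde z+\tilde y(Bs+BC\tilde z)\approx(yBC+uBC)\tilde z+(yB+uB)s\approx\cT(BC).
\]
In the same way, $\tilde yBC\tilde z\approx\cT(BC)$. The tildes do not change the law of the frame, so
\[
[yBCz]\Rightarrow[\cX_1].
\]

\medskip\noindent\emph{Step 3: removing the product.}
Since $zy=0$, $zG_2=0$, $G_2'y=0$ and $G_2'G_2=I$, the map
\[
\pi(v,w,t)=G_2vcz+ybwG_2'+ybtcz
\]
is a homomorphism $\cH_K\to\End(V)$. It is independent of $(u_0,s_0)$, and it takes $K(u_0,s_0,\sigma)$ to $\cX_\sigma$. By Lemmas~\ref{l:heis}(a) and~\ref{l:exch}(a),
\[
[\cX_1]\Rightarrow[\cX_0].
\]
Note that a uniform point of $\cX_0$ is close to $ucz+ybs$.

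\medskip\noindent\emph{End of (a).}
Replace $(y,u)$ and $(z,s)$ by random bases of their planes. These are close to four independent uniform vectors of the planes. For such vectors, $ucz$ and $ybs$ are independent, and applying Lemma~\ref{l:ab}(a) twice to each gives $ucz\approx\cT(C)$ and $ybs\approx\cT(B)$. Hence $\cX_0\approx\cT(B+C)$. Likewise $y(B+C)z\approx\cT(B+C)$. Thus $[\cX_0]\Rightarrow\Psi(K,B+C)$.

\medskip\noindent\emph{End of (b).}
Let $\cX'=\{y\kappa s+uc\kappa z:\kappa\in L\}$. Uniform points of $\cX_0$ and of $\cX'$ are both close to uniform in $yLs+uAz$, a space with zero product. So $[\cX_0]\Rightarrow[\cX']$.

Now let the two halves of the frame change roles. The map
\[
\pi'(v,w,t)=G_1vs+ucwG_1'+ucts
\]
is a homomorphism $\cH_L\to\End(V)$. It is independent of $(y_0,z_0)$, and it takes $L(y_0,z_0,0)$ to $\cX'$. By both parts of Lemma~\ref{l:heis}, we get $[\cX']\Rightarrow[\cX'']$, where
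\[
\cX''=\{y\kappa s+uc\kappa z+uc\kappa's:\kappa,\kappa'\in L\}
\]
and $(y_0,z_0)$ is now a uniform pair of nonzero vectors in $\cQ_K$. The frame is then distributed as in the case $L=K$, so we may pass to random bases of the two planes.

A uniform point of $\cX''$ is close to $y\kappa s+uc'(z+\lambda s)$, with $\kappa,\lambda\in L$ and $c'\in A$ uniform and independent. Lemma~\ref{l:ab}(a) over $L$ gives $c'(z+\lambda s)\approx Az+As$. The pair $(y,u)$ is close to two independent uniform vectors of its plane. So the same lemma over $K$ gives
\[
\cX''\approx y\kappa s+\cT(A)=\cT(A).
\]
Since also $yAz\approx\cT(A)$, we conclude that $[\cX'']\Rightarrow\Psi(K,A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:up}}

The correction made at $\Psi(K,A)$ has weight $O(q^6/|K|)$ and entropy at most $\log|V|+O(\log|A|)$. We therefore need a chain in which $|K|$ grows much faster than $\dim A$.

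\begin{claim}\label{c:tower}
Let $r\in\{9,10\}$, $k_0,a\ge1$ and $V_0=(F^r)^{\otimes k_0}\otimes F^a$. There are fields $K_1\subset\dots\subset K_{k_0}$ in $\End(V_0)$ with $[K_k:F]=r^k$, and $K_k$-closed spaces $A_k$ of dimension $2^{O(8^k)}$, such that
\[
K_{k+1}\subseteq A_k^8,\qquad A_{k+1}=K_{k+1}A_k^8K_{k+1},
\]
and $A_{k_0}$ generates the algebra $\End(V_0)$.
\end{claim}

\begin{proof}
Let $R_k$ be the algebra of operators on the first $k$ factors. Given a field $K_k\subseteq R_k$ of degree $r^k$, the space $(F^r)^{\otimes(k+1)}$ has dimension $r$ over $K_k$. Identifying it with an extension field gives $K_{k+1}\subseteq R_{k+1}$. We start from $K_0=F$.

We define, by downward induction, an operator $x_k$ on the factors from the $k$th on. It is an $r\times r$ block matrix whose blocks act on the later factors. Let the blocks of $x_{k_0}$ include two generators of $\End(F^a)$. For $k<k_0$, let the blocks of $x_k$ include $x_{k+1}$ and the matrix units $e_{i1},e_{1i}$ of factor $k+1$. This uses $2r\le r^2$ blocks.

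Put $A_1=K_1(R_1+Fx_1)K_1$, and define $A_{k+1}$ by the stated formula. Suppose that $A_k$ contains $R_k$ and $x_k$. Each block of $x_k$, as an operator on $V_0$, has the form $\sum_le_{li}x_ke_{i'l}$ with matrix units of factor $k$. So it lies in $A_k^3$. For $k<k_0$ this gives $x_{k+1}\in A_k^3$ and $R_{k+1}\subseteq A_k^7$, and the induction continues. For $k=k_0$ it shows that $A_{k_0}$ generates $\End(V_0)$. The bound on the dimension follows from $\dim A_{k+1}\le r^{2k+2}(\dim A_k)^8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
First let $n=|V|=|V_0|^{40}$, where $V_0$ is as in Claim~\ref{c:tower} and $\dim V_0\le90^{k_0+1}$. The distribution $\cD(V)$ is uniform on $F^{V^*}$.

Squaring $A_{k_0}$ at most $(\dim V_0)^2$ times gives $\End(V_0)$. So Lemmas~\ref{l:top} and~\ref{l:step}(a) take us from $V$ to $\Psi(K_{k_0},A_{k_0})$ in $2^{O(k_0)}$ steps, each with $Q=|K_{k_0}|$ and $M\le q^{2^{O(k_0)}}$. Call these the steps of level $k_0$. For $k=k_0-1,\dots,1$, Lemma~\ref{l:step} gives six steps of level $k$:
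\begin{align*}
\Psi(K_{k+1},A_{k+1})&\Rightarrow\Psi(K_k,A_{k+1})\Rightarrow\Psi(K_k,K_{k+1}A_k^8)\Rightarrow\Psi(K_k,A_k^8)\\
&\Rightarrow\Psi(K_k,A_k^4)\Rightarrow\Psi(K_k,A_k^2)\Rightarrow\Psi(K_k,A_k).
\end{align*}
Each of them has $Q=|K_k|\ge q^{9^k}$ and $M\le|A_{k+1}|$. The last flat, $\Psi(K_1,A_1)$, takes at most $nq^{O(1)}$ values, each of size $q^{O(1)}$. So $\cD(\Psi(K_1,A_1))\equiv\rho_0$ for a distribution $\rho_0$ on at most $nq^{O(1)}$ strings.

Collect the corrections of level $k$ into one distribution $\rho_k$. We obtain
\[
\cD(V)\equiv\sum_{k=0}^{k_0}w_k\rho_k,\qquad
w_k\le2^{O(k+1)-9^k},\qquad
\log|\operatorname{supp}\rho_k|\le\log n+2^{O(8^k)}\log q .
\]
This mixture is three-wise independent with uniform marginals. Both $H[w]$ and $\sum_kw_k2^{O(8^k)}$ are bounded by absolute constants. By~\eqref{e:mix}, its entropy is at most $\log n+O(\log q)$.

For general $n$, let $\ell=\lceil(\log_qn)/40\rceil$. If $\ell<90$, Lemma~\ref{l:car} suffices. Otherwise choose $k_0$ with $90^{k_0}\le\ell<90^{k_0+1}$. As $9^{k_0}$ and $10^{k_0}$ are coprime, we can write $\ell=\ell'+\ell''$, where $\ell'$ and $\ell''$ are nonnegative multiples of $9^{k_0}$ and $10^{k_0}$ respectively. Take independent strings $X'$ and $X''$ of lengths $q^{40\ell'}$ and $q^{40\ell''}$ as constructed above; a string of length one is a single uniform variable. As in tabulation hashing, put
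\[
X_{(j,j')}=X'_j+X''_{j'}.
\]
Among at most three distinct pairs $(j,j')$, some value of $j$ or some value of $j'$ occurs exactly once. So all moments of $X$ of order at most three vanish. The length of $X$ is $q^{40\ell}$, which lies between $n$ and $q^{40}n$, and its entropy is at most $\log n+O(\log q)$. It remains to discard the extra variables.
\end{proof}

\section{Conclusions}

For a fixed prime power $q\ge3$ and large $n$, the least entropy of $n$ three-wise independent uniform variables exceeds $\log(q(q-1)n)$ by an amount that lies between two positive constants. The constant $C$ in our construction is very large, while Theorem~\ref{t:low} only forces $C\ge2$. We do not know the right coefficient of $\log q$.

Our distributions put all but $\varepsilon$ of their mass on $O_{q,\varepsilon}(n)$ strings, but we have no linear bound on their full support. Whether a sample space of size $O_q(n)$ exists is not settled here. Our proof also relies on finite fields. It would be interesting to obtain entropy $\log n+O(1)$ for variables with six values or for bits of irrational bias, and to find an analogue of the construction for larger $d$.

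\end{document}
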